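# Existence and Non-existence of Minima for a Class of Non-convex Multiple Integrals of Vector Functions

Claude

*Autonomous unpublished manuscript*

We consider the Dirichlet problem for \(\int_\Omega L(x,u,\nabla u)\,dx\), with \(u:\Omega\subset\mathbb R^d\to\mathbb R^n\). The integrand is continuous, coercive with \(p\)-growth, and semiconcave in \(u\). On the set where its bipolar differs from it, the bipolar is \(C^2\) and locally affine in the gradient. For all \(d,n\) we prove that a minimum exists unless three explicit conditions hold together at some point of that set. In particular, it exists if the bipolar is locally constant in the gradient there and \(L_{uu}\) is negative definite. Concavity alone is not enough: for \(d\ge2\) and \(n\) large, the minimum may fail to exist even when \(L\) depends on the gradient only.

## INTRODUCTION

Let \(\Omega\subset\mathbb R^d\) be bounded and open. We study the problem (P) of minimizing
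\[
I(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx
\]
on \(\hat u+W^{1,p}_0(\Omega,\mathbb R^n)\), when \(L(x,u,\xi)\) is neither convex nor quasiconvex in \(\xi\). We write \(L^{**}\) for the bipolar in \(\xi\) and \(\mathcal D=\{L^{**}<L\}\) for the detachment set.

For \(d=1\), Cellina and Colombo [4] proved existence when \(L=g(x,u)+h(x,\xi)\) with \(g\) concave in \(u\). Mariconda [16] asked how far concavity in \(u\) suffices when \(L\) does not split. He obtained existence for a class of concave integrands \(g(x,u)+f(x,u)h(x,\xi)\) whose bipolar is locally constant in \(\xi\) on \(\mathcal D\). Both results rest on Liapunov's theorem.

For \(n=1\), the usual assumption is that \(L^{**}\) be locally affine in \(\xi\) on \(\mathcal D\). It comes from the study of \(L=h(\xi)\) with affine data [3, 10]. Sychev [19] and Zagatti [20] showed that, under growth conditions, it then gives a solution for every datum. Lower order terms are treated in [1, 2, 9]. The basic device is to replace a relaxed solution by its maximum or minimum with a pyramid.

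When \(d,n\ge2\), neither tool is available. The results known to us restrict the boundary datum, as in [5, 7], or treat a special geometry, as in [15], or use the Euler equation with a regular bipolar and a non-vanishing force, as in Raymond [17]. Here we treat arbitrary data in all dimensions.

In Theorem 3 we assume that \(L\) is continuous, coercive with \(p\)-growth and semiconcave in \(u\), and that \(L^{**}\) is \(C^2\) and locally affine in \(\xi\) on \(\mathcal D\). We show that every relaxed solution satisfies three pointwise conditions at almost every point where it meets \(\mathcal D\). For \(d=1\) these are the conditions of Euler, Goh [13] and Kelley [14] for singular arcs. If they hold together nowhere on \(\mathcal D\), then (P) has a solution. No sum or product structure is required, nor any ellipticity or differentiability of \(L^{**}\) outside \(\mathcal D\).

We give two applications, under the same hypotheses. Theorem 4 is a counterpart of Mariconda's result: (P) has a solution if \(L^{**}\) is locally constant in \(\xi\) on \(\mathcal D\) and \(L_{uu}\) has negative trace. Theorem 5 gives a necessary and sufficient condition for \(g(u)+h(\xi)\) to have minima for all domains and data, when the critical points of \(g\) are non-degenerate.

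In Theorems 6 and 7 we show that concavity cannot replace the condition on \(L_{uu}\). For \(d\ge2\) and \(n\ge n_0\) there is a convex body \(K\) such that
\[
\int_\Omega\operatorname{dist}(\nabla u,\partial K)^p\,dx
\]
has a minimum for every affine datum and none for a certain Lipschitz datum. Thus the theorem of Sychev and Zagatti fails for vector functions. If \(p>d\), the minimum still fails to exist after adding a suitable smooth, strictly concave potential.

The absolute constant \(n_0\) is large, and we do not know whether such examples exist for \(n=2\). Also, Theorem 3 requires more regularity than [16] and allows no constraint on the gradient, so for \(d=1\) it does not contain the results of that paper.

Deducing existence from the failure of necessary conditions is a known strategy; see [17, 18]. The new tools are Lemma 3, which makes a map affine on a small ball at a negligible cost, and Lemma 4, which gives unique continuation for a convex differential inclusion.

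## ASSUMPTIONS AND PRELIMINARY RESULTS

We denote by \(\mathbb M\) the space of \(n\times d\) matrices, with its Euclidean scalar product, and write \(B_s=B(0,s)\). The letters \(c,C\) denote positive constants that may change from line to line.

**Hypothesis (H).** We have \(1<p<\infty\) and \(\hat u\in W^{1,p}(\Omega,\mathbb R^n)\). The function \(L:\Omega\times\mathbb R^n\times\mathbb M\to\mathbb R\) is continuous and satisfies the following two conditions.

(H1) There are \(\gamma>0\) and \(\beta\ge0\) such that
\[
\gamma|\xi|^p-\beta|u|^p-C\le L(x,u,\xi)\le C(1+|u|^p+|\xi|^p),
\]
and \(\beta/\gamma\) is less than the infimum of \(\int|\nabla v|^p/\int|v|^p\) over non-zero \(v\in W_0^{1,p}(\Omega,\mathbb R^n)\).

(H2) At least one of the following holds:

* (a) for some \(\kappa\ge0\), the map \(u\mapsto L(x,u,\xi)-\kappa(1+|u|^2)^{p/2}\) is concave for all \(x,\xi\);
* (b) \(p>d\), and for each ball of \(\mathbb R^n\) there is \(\kappa\ge 0\) such that \(u\mapsto L(x,u,\xi)-\kappa(1+|\xi|^p)|u|^2\) is concave on that ball for all \(x,\xi\).

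Every integrand concave in \(u\) satisfies (H2)(a).

Put \(F=L^{**}\). By the growth of \(L\) (see [8, Chap. IX]),
\[
F(x,u,\xi)=\min\Big\{\sum_{i=1}^{nd+1}\lambda_iL(x,u,\xi_i):\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_i\xi_i=\xi\Big\}.\tag{1}
\]
The function \(F\) is continuous and obeys the bounds in (H1). Hence \(\mathcal D\) is open, and the direct method gives a solution to the relaxed problem
\[
\text{minimize }\ J(u)=\int_\Omega F(x,u,\nabla u)\,dx\quad\text{on }\hat u+W_0^{1,p}(\Omega,\mathbb R^n).\tag{PR}
\]
Since \(J\le I\), a solution to (PR) with \((x,u,\nabla u)\notin\mathcal D\) a.e. solves (P).

**Hypothesis (A).** On \(\mathcal D\), the function \(F\) is of class \(C^2\) and locally affine in \(\xi\).

Near each point of \(\mathcal D\) we then have \(F=q(x,u)+P(x,u)\cdot\xi\). Both \(q\) and \(P\) are \(C^2\), because the entries of \(P\) are difference quotients of \(F\). The Euler expression of \(F\) is the \(C^1\) map \(\mathcal E:\mathcal D\to\mathbb R^n\) given by
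\[
\mathcal E_i(x,u,\xi)=\frac{\partial q}{\partial u_i}-\sum_\alpha\frac{\partial P_{i\alpha}}{\partial x_\alpha}+\sum_{k,\alpha}\Big(\frac{\partial P_{k\alpha}}{\partial u_i}-\frac{\partial P_{i\alpha}}{\partial u_k}\Big)\xi_{k\alpha}.\tag{2}
\]

We shall use two classical theorems.

**Theorem 1** [6, Th. 9.1]. *Let \(h:\mathbb M\to\mathbb R\) be continuous, with \(c|\xi|^p-C\le h(\xi)\le C(1+|\xi|^p)\), and let \(h^{qc}\) be its quasiconvex envelope. For each \(u\in W^{1,p}(\Omega,\mathbb R^n)\) there are \(u_k\in u+W_0^{1,p}\) such that \(u_k\to u\) in \(L^p\) and \(\int h(\nabla u_k)\to\int h^{qc}(\nabla u)\).*

**Remark.** If \(h^{**}\) is locally affine on \(\{h^{**}<h\}\), then \(h^{qc}=h^{**}\). Indeed, through a point of this set take a maximal open segment of rank-one direction contained in it. On this segment \(h^{**}\) is affine, so the segment is bounded, and \(h=h^{**}\) at its ends. Rank-one convexity gives \(h^{qc}\le h^{**}\). The reverse inequality always holds.

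**Theorem 2** (Lebesgue, Calderón–Zygmund; see [21, Sect. 3.4]). *Let \(u\in W^{1,p}(\Omega,\mathbb R^n)\). For a.e. \(x_0\), the affine map \(\ell(x)=u(x_0)+\nabla u(x_0)(x-x_0)\) and the remainder \(w=u-\ell\) satisfy*
\[
\lim_{s\to0}s^{-d}\int_{B(x_0,s)}\big(|w/s|^p+|\nabla w|^p\big)\,dx=0.\tag{3}
\]

The first lemma controls the set where \(w\) is large by the part of \(\nabla w\) that exceeds a fixed level.

**Lemma 1.** *Let \(w\in W^{1,p}\) satisfy (3) at \(x_0=0\). Let \(M,\eta>0\), \(m\ge1\), and put \(Y=((|\nabla w|-M)^+)^p\). If \(R\) is small enough, then for every \(r=2^{-k}R\), \(k\in\mathbb N\), setting*
\[
\varrho(x)=\max(|x|,r),\qquad\varphi=(r/\varrho)^m,\qquad S=\{x\in B_R:|w|>\eta\varrho\},
\]
*we have*
\[
\int_S\varphi\,(1+|w|/\varrho)^p\,dx\le\eta\int_{B_R}\varphi Y\,dx.
\]

**Proof.** We first show that, given \(\varepsilon>0\), for all small \(s\),
\[
\int_{B_s}\big((|w|/s-\varepsilon)^+\big)^p\,dx\le\varepsilon\int_{B_s}Y\,dx.\tag{4}
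\]
Put \(W(y)=w(sy)/s\) on \(B_1\). By [12, Lemma 7.16], \(W(y)\) differs from the mean of \(W\) by at most \(C\int_{B_1}|y-y'|^{1-d}|\nabla W(y')|\,dy'\), for a.e. \(y\). Splitting this integral at \(|y-y'|=\tau<1\) gives
\[
|W(y)|\le C\tau^{1-d}\|W\|_{W^{1,1}}+CM\tau+C\int_{B_1\cap B(y,\tau)}\frac{(|\nabla W(y')|-M)^+}{|y-y'|^{d-1}}\,dy'.
\]
By Young's inequality, the \(L^p\) norm of the last term is at most \(C\tau\|(|\nabla W|-M)^+\|_p\). Fix \(\tau\) so that \(CM\tau\le\varepsilon/2\) and \((C\tau)^p\le\varepsilon\). By (3), the first term is at most \(\varepsilon/2\) for small \(s\). This proves (4).

Now let \(\varepsilon\le\eta/4\) and \(s_i=2^ir\), \(0\le i\le k\). Divide \(B_R\) into \(B_{s_0}\) and the rings \(B_{s_i}\setminus B_{s_{i-1}}\). On the \(i\)-th piece, \(s_i/2\le\varrho\le s_i\) and \(\varphi\le2^m2^{-im}\). At its points that belong to \(S\),
\[
1+|w|/\varrho\le(4+4/\eta)(|w|/s_i-\varepsilon).
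\]
Moreover \(\sum_{i:\,s_i>|x|}2^{-im}\le2\varphi(x)\). Hence (4) yields
\[
\int_S\varphi(1+|w|/\varrho)^p\le2^m(4+4/\eta)^p\,\varepsilon\sum_i2^{-im}\int_{B_{s_i}}Y\le2^{m+1}(4+4/\eta)^p\,\varepsilon\int_{B_R}\varphi Y.
\]
It suffices to choose \(\varepsilon\) small, and then \(R\). ∎

For \(t\in[0,1]\), \(z\in\mathbb R^n\) and a function \(f\) of \(u\), put
\[
\Delta_{t,z}f(u)=f(u-tz)-\Big(1+\frac t2\Big)f(u)+\frac t2f(u+2z).
\]
This is non-positive if \(f\) is concave. If \(f\) is \(C^2\), it is \(O(t|z|^2)\) for bounded \(u,z\).

**Lemma 2.** *(i) If \(f(u,\xi)\) is convex in \(\xi\), then*
\[
\begin{aligned}
&f(u-tz,(1-t)\xi+t\xi')-f(u,\xi)\\
&\quad\le t\Big[f(u-tz,\xi')-\frac{1+t}2f(u,\xi)-\frac{1-t}2f(u+2z,\xi)\Big]+(1-t)\Delta_{t,z}f(u,\xi).
\end{aligned}\tag{5}
\]
*(ii) Under (H), for \(u,z\) in a bounded set,*
\[
\Delta_{t,z}F(x,u,\xi)\le Ct|z|^2(1+|\xi|^p).\tag{6}
\]
*In case (H2)(a) we also have, for all \(u,z\),*
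\[
\Delta_{t,z}F(x,u,\xi)\le Ct(1+|u|^p+|z|^p).\tag{7}
\]

**Proof.** For (i), bound the first term by \((1-t)f(u-tz,\xi)+tf(u-tz,\xi')\), and express \(f(u-tz,\xi)\) through \(\Delta_{t,z}f\).

For (ii), let \(\lambda_i,\xi_i\) attain the minimum in (1) at \((x,u,\xi)\). They are admissible at \(u-tz\) and at \(u+2z\), so
\[
\Delta_{t,z}F(x,u,\xi)\le\sum\lambda_i\Delta_{t,z}L(x,u,\xi_i).
\]
In case (b) the right side is at most \(3\kappa t|z|^2\sum\lambda_i(1+|\xi_i|^p)\). By (H1), the last sum is at most \(C(1+|\xi|^p)\) for bounded \(u\).

In case (a) the right side is at most \(\kappa\Delta_{t,z}\omega(u)\), where \(\omega(u)=(1+|u|^2)^{p/2}\). Since \(\omega\) is smooth, (6) follows. Since it is convex and positive, \(\Delta_{t,z}\omega(u)\le t\omega(u-z)+t\omega(u+2z)\), which gives (7). ∎

An ordinary cut-off makes a map affine on a ball of radius \(r\) at a cost \(o(r^d)\). This is too much, because the lower order terms act at the orders \(r^{d+1}\) and \(r^{d+2}\). We spread the cut-off over all scales larger than \(r\).

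**Lemma 3.** *Assume (H) and (A). Let \(u\in W^{1,p}(\Omega,\mathbb R^n)\) satisfy (3) at \(x_0\). Put \(u_0=u(x_0)\), \(A=\nabla u(x_0)\), and suppose that \((x_0,u_0,A)\in\mathcal D\). Let \(j=0\); if \(\mathcal E\) and \(\mathcal E_\xi\) vanish at \((x_0,u_0,A)\), we also allow \(j=1\). Then for each \(\varepsilon>0\) there are arbitrarily small \(r>0\) and maps \(v\in u+W_0^{1,p}\) with*
\[
v=\ell\ \text{ on }B(x_0,r),\qquad J(v)\le J(u)+\varepsilon r^{d+1+j}.
\]

**Proof.** *Step 1: subtracting the affine part.* Let \(x_0=0\). Choose \(\delta\in(0,1)\) so that the product of the closed balls of radius \(2\delta\) about \(0,u_0,A\) lies in \(\mathcal D\). Multiply \(q\) and \(P\) by a smooth function supported in \(B_{2\delta}\times B(u_0,2\delta)\) and equal to \(1\) near the set
\[
\mathcal N=\{(x,u):|x|\le\delta,\ |u-u_0|\le\delta\}.
\]
With these new coefficients, define \(\Lambda=q+P\cdot\xi\) and \(\mathcal E\), by (2), for all arguments.

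The function \(G=F-\Lambda\) is convex in \(\xi\). For \((x,u)\in\mathcal N\) it vanishes near \(\xi=A\), so it is non-negative for all \(\xi\). By (H1) there is \(M>|A|\) such that, on \(\mathcal N\),
\[
G=0\ \text{ if }|\xi-A|\le\delta,\qquad G\ge c\big((|\xi-A|-M)^+\big)^p\ \text{ for all }\xi.\tag{8}
\]

For \(z\in W^{1,p}\) with compact support in \(\Omega\),
\[
\begin{gathered}
\int\big[\Lambda(x,u+z,\nabla u+\nabla z)-\Lambda(x,u,\nabla u)\big]dx=\int\Theta\,dx,\\
\Theta=\int_0^1z\cdot\mathcal E(x,u+sz,\nabla u+s\nabla z)\,ds.
\end{gathered}\tag{9}
\]
For smooth maps this is the formula for the first variation. Both integrands are affine in \((\nabla u,\nabla z)\). Their coefficients are bounded and continuous in \((x,u,z)\), because a segment meets \(B(u_0,2\delta)\) in a set of length at most \(4\delta\). So (9) follows in general by approximation in \(W^{1,1}\).

*Step 2: the competitor.* Let \(w=u-\ell\), \(m=d+3\) and \(0<\eta\le\delta/m\). Take \(R\le\delta/(|A|+3)\) small enough for Lemma 1, and adopt the notation of that lemma. Below, \(c\) and \(C\) do not depend on \(\eta,R,r\). Let \(\chi\in C_c^\infty(B_{2R})\) satisfy \(0\le\chi\le1\) and \(\chi=1\) on \(B_R\). Put
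\[
v=u-\chi\varphi w.
\]
Then \(v=\ell\) on \(B_r\). On \(B_R\),
\[
\nabla v=(1-\varphi)\nabla u+\varphi\xi',\qquad\xi'=A-w\otimes\frac{\nabla\varphi}{\varphi},\qquad|\xi'-A|\le\frac{m|w|}{\varrho}.\tag{10}
\]
Write \([f]=f(x,v,\nabla v)-f(x,u,\nabla u)\). By (9) with \(z=v-u\),
\[
J(v)-J(u)=\int_{B_{2R}}Z\,dx,\qquad Z=[G]+\Theta=[F]-[\Lambda]+\Theta.
\]
We estimate \(Z\) on three sets.

*Step 3: the set \(B_R\setminus S\).* Here \(|w|\le\eta\varrho\). Therefore \(|\xi'-A|\le\delta\), and \((x,\ell+sw)\in\mathcal N\) for \(0\le s\le3\). Apply (5) to \(G\), with \(t=\varphi\) and \(z=w\). Since \(q\) and \(P\) are \(C^2\), inequality (6) holds for \(G\) too. By (8) and the bound \(1+|\nabla u|^p\le C(1+Y)\),
\[
[G]\le-c\varphi Y+C\varphi\eta^2\varrho^2(1+Y).
\]
On the segment from \(u(x)\) to \(v(x)\) we have \(|\mathcal E(x,\cdot,\xi)|\le C\varrho^j(1+|\xi|)\). For \(j=1\) this holds because \(\mathcal E\) is affine in \(\xi\), with \(C^1\) coefficients that vanish at \((0,u_0)\). Hence \(|\Theta|\le C\eta\varphi\varrho^{1+j}(1+Y)\), and
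\[
Z\le-c\varphi Y+C\eta\varphi\varrho^{1+j}(1+Y)\quad\text{on }B_R\setminus S.\tag{11}
\]

*Step 4: the set \(S\).* We have
\[
\Delta_{\varphi,w}F(x,u,\nabla u)\le\varphi\big(C(1+|w|^p)+\tfrac\gamma2|\nabla u|^p\big).
\]
In case (H2)(a) this follows from (7). In case (H2)(b), \(w\) is continuous and \(w(0)=0\), so it follows from (6) if \(R\) is small. Thus (5), (10) and (H1) give
\[
[F]\le\varphi\big(C(1+|w|/\varrho)^p-\tfrac\gamma2|\nabla u|^p\big).
\]

Next, for any \(x\in B_{2R}\), the part of the segment from \(u(x)\) to \(v(x)\) lying in \(B(u_0,2\delta)\) has length at most \(C\chi\varphi\). This is clear if \(\chi\varphi\ge1/2\). If \(\chi\varphi<1/2\) and the segment meets the ball, then \(|w|/2\le|\ell-u_0|+2\delta\), so the whole segment has length \(\chi\varphi|w|\le C\chi\varphi\). Since \(q\) and \(P\) vanish outside that ball,
\[
|[\Lambda]|+|\Theta|\le C\chi\varphi(1+|\nabla u|)+C|\nabla v-\nabla u|\quad\text{on }B_{2R}.\tag{12}
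\]
On \(S\) the right side is at most \(C\varphi(1+|\nabla u|+|w|/\varrho)\). Since \(p>1\) and \(Y\le|\nabla u|^p\), we obtain
\[
Z\le-c\varphi Y+C\varphi(1+|w|/\varrho)^p\quad\text{on }S.\tag{13}
\]

*Step 5: the ring \(B_{2R}\setminus B_R\).* Here \(v=u-tz_0\), where \(t=(r/R)^m\) and \(z_0=\chi(R/|x|)^mw\) does not depend on \(r\). Apply (5) to \(F\) with \(z=z_0\) and \(\xi'=\nabla u-\nabla z_0\). Use (7) in case (a), and (6) in case (b), where \(u\) and \(z_0\) are bounded. Together with (12), this bounds \(Z\) from above by \(t\) times an integrable function independent of \(r\). The ring therefore contributes at most \(C_Rr^{d+3}\), with \(C_R\) independent of \(r\).

*Step 6: conclusion.* Since \(m>d+1+j\), we have \(\int_{B_R}\varphi\varrho^{1+j}\le Cr^{d+1+j}\). From (11), (13) and Lemma 1,
\[
J(v)-J(u)\le(C\eta-c)\int_{B_R}\varphi Y\,dx+C\eta r^{d+1+j}+C_Rr^{d+3}.
\]
Choose \(\eta\) with \(C\eta\le\min(c,\varepsilon/2)\), then fix \(R\), and finally take \(r=2^{-k}R\) with \(k\) large. ∎

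The last lemma concerns the plane. It provides a map that is calibrated on thin rings by divergence-free fields with no flux through the outer circle.

**Lemma 4.** *There are \(U\in C_c^\infty(B_1,\mathbb R^{10})\), where \(B_1\subset\mathbb R^2\), and constants \(\varepsilon_0\in(0,1/4)\), \(\theta\in(0,1)\), \(C_0>0\) with the following property. For each disk \(B(a,t)\subset B_{\varepsilon_0}\) there is a smooth field \(\sigma\) of \(10\times2\) matrices on the ring \(\{\theta t\le|x-a|\le t\}\) such that:*

*(i) \(\operatorname{div}\sigma=0\), and \(\sigma\nu=0\) on \(\partial B(a,t)\), where \(\nu\) is the normal;*

*(ii) \(|\sigma(x)|\le C_0\) and \(\sigma(x)\cdot\nabla U(x)\ge1/2\);*

*(iii) \(\sigma(x)\cdot\nabla U(y)<\sigma(x)\cdot\nabla U(x)\) for every \(y\in\mathbb R^2\setminus\{x\}\).*

**Proof.** Let \(\chi\in C_c^\infty(B_1)\) be radial, non-increasing in \(|y|\), and equal to \(1\) near \(\overline B_{1/2}\). The components of \(U\) are the products of \(\chi\) with the ten monomials of degree at most three. Put
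\[
V(z)=(1-|z|^2)z,\qquad W_x(y)=\chi(y)V(y-x).
\]
Then \(W_x=H(x)U\), where the \(2\times10\) matrix \(H(x)\) is polynomial in \(x\).

Let \(\theta=1/(1+\varepsilon_0)\), with \(\varepsilon_0\) to be chosen. On the ring set
\[
\nu=\frac{x-a}{|x-a|},\qquad\tau=(\nu_2,-\nu_1),\qquad b=(|x-a|-t)\tau,\qquad\psi=H^{T}b.
\]
Let \(\sigma\) have columns \(\partial_2\psi,-\partial_1\psi\), and let \(Q\) have columns \(\partial_2b,-\partial_1b\). Since \(\psi\) vanishes on the outer circle, (i) holds. Since \(|\nabla\tau|=1/|x-a|\), on the ring we have
\[
|x|\le\varepsilon_0,\qquad|b|\le\varepsilon_0,\qquad|Q-\tau\otimes\tau|\le\varepsilon_0.
\]
In particular \(|\sigma|\) is bounded by an absolute constant. Furthermore,
\[
\sigma(x)\cdot\nabla U(y)=Q(x)\cdot\nabla W_x(y)+b(x)\cdot(\partial_{x_2}\partial_{y_1}-\partial_{x_1}\partial_{y_2})W_x(y).\tag{14}
\]

If \(|y|\le1/2\), then \(W_x(y)=V(z)\) with \(z=y-x\), so the last term vanishes. In this case (14) equals
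\[
\operatorname{tr}Q-\big(|z|^2\operatorname{tr}Q+2z\cdot Qz\big)\le\operatorname{tr}Q-(1-4\varepsilon_0)|z|^2.
\]
Its value at \(y=x\) is \(\operatorname{tr}Q\ge1-2\varepsilon_0\).

If \(|y|\ge1/2\), then (14) is at most \(\tau\cdot\nabla W_0(y)\tau+C\varepsilon_0\), with \(C\) absolute. Now \(W_0(y)=k(|y|)y\), where \(k\) is non-increasing and \(k(1/2)=3/4\). Hence
\[
\tau\cdot\nabla W_0(y)\tau=k(|y|)+k'(|y|)\frac{(\tau\cdot y)^2}{|y|}\le\frac34.
\]
Choosing \(\varepsilon_0\) with \(3/4+C\varepsilon_0<1-2\varepsilon_0\) proves (ii) and (iii). ∎

## MAIN RESULTS

**Theorem 3.** *Let \(L\) satisfy (H) and (A), and let \(u\) solve (PR). For a.e. \(x\) such that \((x,u(x),\nabla u(x))\in\mathcal D\), at that point of \(\mathcal D\) we have*
\[
\mathcal E=0,\qquad\mathcal E_\xi=0,\qquad e\cdot\mathcal E_ue\ge0\ \text{ for all }e\in\mathbb R^n.\tag{N}
\]
*Consequently, if (N) holds at no point of \(\mathcal D\), then (P) has a solution, and every solution to (PR) solves (P).*

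When the slope \(P\) does not depend on \(u\), condition (N) reduces to \(q_u=\operatorname{div}P\) and \(q_{uu}\ge0\).

**Proof.** Let \(x_0\) be a point where (3) holds and \((x_0,u_0,A)\in\mathcal D\). Take \(x_0=0\), and let \(\delta\) be as in the proof of Lemma 3. Let \(\zeta\in C_c^\infty(B_1,\mathbb R^n)\) satisfy \(|\nabla\zeta|\le\delta\).

Compare \(u\) with \(v+r\zeta(x/r)\), where \(v\) is given by Lemma 3. For small \(r\) we have \(F=\Lambda\) along both \(\ell\) and \(\ell+r\zeta(x/r)\) on \(B_r\). The minimality of \(u\) and formula (9) give
\[
r^{-j}\int_0^1\!\!\int_{B_1}\zeta\cdot\mathcal E\big(ry,\ u_0+rAy+sr\zeta,\ A+s\nabla\zeta\big)\,dy\,ds\ge-\varepsilon\tag{15}
\]
for a sequence \(r\to0\).

Take first \(j=0\). Let \(\mathcal E_0=\mathcal E(0,u_0,A)\), and let \(N_\alpha\) be the matrix \((\partial\mathcal E_i/\partial\xi_{k\alpha})_{i,k}\) at the same point. By (2), \(N_\alpha\) is antisymmetric. Letting \(r\to0\) and then \(\varepsilon\to0\), we find
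\[
\mathcal E_0\cdot\int\zeta\,dy+\frac12\int\sum_\alpha\zeta\cdot N_\alpha\partial_\alpha\zeta\,dy\ge0.
\]
Replacing \(\zeta\) by small multiples of either sign gives \(\mathcal E_0=0\). The remaining integral changes sign when \(\zeta(y)\) is replaced by \(\zeta(-y)\), so it vanishes for every \(\zeta\). By polarization, integration by parts and antisymmetry,
\[
\int\sum_\alpha\tilde\zeta\cdot N_\alpha\partial_\alpha\zeta\,dy=0\quad\text{for all test functions }\zeta,\tilde\zeta.
\]
Hence every \(N_\alpha\) is zero, that is, \(\mathcal E_\xi=0\).

We may now take \(j=1\). Let \(\zeta=\psi e\), where \(e\in\mathbb R^n\) and \(\psi\ne0\) is a small even scalar test function. By the antisymmetry in (2),
\[
e\cdot\mathcal E(x,u,A+s\,e\otimes\nabla\psi)=e\cdot\mathcal E(x,u,A).
\]
Expand this expression to first order at \((0,u_0)\) in (15). Since \(\int\psi(y)y\,dy=0\), the left side of (15) tends to \(\frac12(e\cdot\mathcal E_ue)\int\psi^2\). Letting \(\varepsilon\to0\) completes the proof of (N).

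By Theorem 2, (3) holds at almost every point. If (N) holds nowhere on \(\mathcal D\), then \((x,u,\nabla u)\notin\mathcal D\) a.e., and \(u\) solves (P). ∎

**Theorem 4.** *Let \(L\) satisfy (H) and (A). Suppose that \(F_{u\xi}=0\) on \(\mathcal D\), as is the case when \(F\) is locally constant in \(\xi\) there. If \(L\) is twice differentiable in \(u\) and \(\operatorname{tr}L_{uu}<0\) everywhere, then (P) has a solution. This applies in particular when \(L_{uu}\) is negative definite.*

**Proof.** Fix \((x,u,\xi)\in\mathcal D\), and let \(\lambda_i,\xi_i\) attain the minimum in (1). The function \(\sum\lambda_iL(x,\cdot,\xi_i)-F(x,\cdot,\xi)\) is non-negative and vanishes at \(u\). Thus
\[
\operatorname{tr}F_{uu}(x,u,\xi)\le\sum\lambda_i\operatorname{tr}L_{uu}(x,u,\xi_i)<0.
\]
Since \(P\) does not depend on \(u\), we have \(\mathcal E_u=F_{uu}\). So (N) fails, and Theorem 3 applies. ∎

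The assumption on \(F_{u\xi}\) cannot be omitted. For \(d=n=1\), the integrand \((\xi^2-1)^2-4xu\xi-u^2\) differs by a null Lagrangian from Bolza's integrand \((\xi^2-1)^2+u^2\), which has no minimum for zero data.

**Example.** Let \(d\le3\), \(p=4\) and
\[
L=g(x,u)+f(x,u)\big(|\xi-\Xi(x,u)|^2-1\big)^2.
\]
Assume that \(f,g,\Xi\) are \(C^2\) on \(\overline\Omega\times\mathbb R^n\), with \(c\le f\le C\), \(|\Xi|\le C\) and \(|g|\le C(1+|u|^2)\). Then (H) and (A) hold, and \(\mathcal E=g_u\). So (P) has a solution for every datum if no \(g(x,\cdot)\) has a critical point with positive semidefinite Hessian. If \(d=n=3\) and we add the term \(u\cdot\operatorname{curl}u\), then \(\mathcal E_\xi\ne0\), and a solution exists for every such \(g\).

The condition \(h^{**}(0)=h(0)\) in the next result is familiar from the scalar theory; see [11].

**Theorem 5.** *Let \(L=g(u)+h(\xi)\) satisfy (H) on every bounded open set. Suppose that \(h^{**}\) is locally affine on \(\{h^{**}<h\}\), and that \(g\in C^2\) has only non-degenerate critical points. Then (P) has a solution for every \(\Omega\) and \(\hat u\) if and only if \(h^{**}(0)=h(0)\) or \(g\) has no local minimum point.*

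**Proof.** Suppose that a solution \(u\) to (PR) has \(h^{**}(\nabla u)<h(\nabla u)\) on a set of positive measure. By Theorem 3, for a.e. \(x\) in this set, \(u(x)\) is a local minimum point of \(g\). There are at most countably many such points, and \(\nabla u=0\) a.e. on each level set of \(u\). Hence \(h^{**}(0)<h(0)\). This proves sufficiency.

Conversely, let \(h^{**}(0)<h(0)\), and let \(g\) have a local minimum. We may assume that it is at \(0\) and that \(g(0)=0\). The minimum is strict and \(|g|\le C(1+|u|^p)\), so there are \(\varepsilon,C_1>0\) with
\[
g(u)+C_1\big((|u|-\varepsilon)^+\big)^p>0\quad\text{for all }u\ne0.
\]
If \(P\) is the slope of \(h^{**}\) near \(0\), then, as in (8),
\[
h^{**}(\xi)-h^{**}(0)-P\cdot\xi\ge c\big((|\xi|-M)^+\big)^p.
\]
Take \(\hat u=0\), and let \(\Omega\) be a cube of side \(s\), where \(Ms\le\varepsilon\) and \(C_1s^p\le c\). For \(v\in W_0^{1,p}\), integration along lines parallel to an edge and Hölder's inequality give
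\[
\int_\Omega\big((|v|-\varepsilon)^+\big)^p\le s^p\int_\Omega\big((|\nabla v|-M)^+\big)^p.
\]
Hence \(I(v)\ge J(v)>|\Omega|h^{**}(0)\) for \(v\ne0\). Also \(I(0)=|\Omega|h(0)>|\Omega|h^{**}(0)\). By Theorem 1 and the remark following it, \(\inf I=|\Omega|h^{**}(0)\). So (P) has no solution. ∎

We turn to non-existence. It comes from a map that admits no perturbation within a convex constraint, although the constraint is inactive on a set of positive measure.

**Theorem 6.** *There is \(n_0\) with the following property. For \(d\ge2\) and \(n\ge n_0\) there are a compact convex set \(K\subset\mathbb M\), with \(0\) in its interior, and a Lipschitz map \(\bar u:\mathbb R^d\to\mathbb R^n\) such that:*

*(i) \(\nabla\bar u\in K\) a.e., and \(\nabla\bar u=0\) on a set of positive measure;*

*(ii) if \(v\) is Lipschitz, \(\nabla v\in K\) a.e., and \(v=\bar u\) outside a bounded set, then \(v=\bar u\).*

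**Proof.** Let first \(d=2\). Let \(E\) be the product of two Cantor sets of positive length. It is compact and has positive area, and its complement is connected and dense. Let \(U,\varepsilon_0,\theta,C_0\) be given by Lemma 4.

*Step 1: a Whitney covering.* Put \(r(x)=\operatorname{dist}(x,E)/4\). Choose a maximal family of points \(a_1,a_2,\ldots\notin E\) such that the disks \(B(a_k,\varepsilon_0r_k/4)\), where \(r_k=r(a_k)\), are disjoint. Since \(r\) is \(\frac14\)-Lipschitz, maximality implies that the disks \(B(a_k,\varepsilon_0r_k)\) cover \(\mathbb R^2\setminus E\).

The larger disks \(D_k=B(a_k,r_k)\) form a locally finite family in \(\mathbb R^2\setminus E\). If two of them meet, the ratio of their radii lies in \([3/5,5/3]\). Comparing areas, we see that each \(D_k\) meets fewer than \(N_0\) others, where \(N_0\) depends only on \(\varepsilon_0\). We can therefore colour the \(D_k\) successively with \(N_0\) colours, so that disks of the same colour are disjoint.

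*Step 2: the map and the set.* Let \(n\ge n_0=20N_0\). Assign to each colour its own block of twenty coordinates in \(\mathbb R^n\). Let \(T_k:\mathbb R^{10}\to\mathbb R^n\) be the linear isometry that sends \(z\) to \((z\cos\frac1k,\ z\sin\frac1k)\), placed in the block of the colour of \(D_k\).

Then \(T_k^TT_i\) is \(\cos(\frac1k-\frac1i)\) times the identity if the colours agree, and zero otherwise. For fixed \(k\) and all \(i\ne k\), these cosines lie in \([0,\vartheta_k]\) for some \(\vartheta_k\in[1/2,1)\). Define
\[
\bar u(x)=\sum_kr_k\,T_kU\Big(\frac{x-a_k}{r_k}\Big).
\]
The gradients of the partial sums are bounded by \(N_0\max|\nabla U|\), so \(\bar u\) is Lipschitz. It is smooth outside \(E\). It vanishes on \(E\), so \(\nabla\bar u=0\) a.e. on \(E\).

Let \(K\) be the convex hull of the compact set
\[
K_0=\overline{\nabla\bar u(\mathbb R^2\setminus E)}\ \cup\ \{\xi:|\xi|\le1/(4C_0)\}.
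\]
Then (i) holds.

*Step 3: exposed points of \(K\).* Let \(B(a,t)\subset B(a_k,\varepsilon_0r_k)\), and write \(\tilde x=(x-a_k)/r_k\). Let \(\sigma\) be the field of Lemma 4 for the rescaled disk. On the ring \(\mathcal R=\{\theta t\le|x-a|\le t\}\) put \(\Sigma(x)=T_k\sigma(\tilde x)\). We claim that, for \(x\in\mathcal R\),
\[
\Sigma(x)\cdot\xi<\Sigma(x)\cdot\nabla\bar u(x)\quad\text{for all }\xi\in K\setminus\{\nabla\bar u(x)\}.\tag{16}
\]
The right side equals \(\mu=\sigma(\tilde x)\cdot\nabla U(\tilde x)\ge1/2\). Lemma 4 gives the following bounds.

* If \(y\in\overline D_k\setminus\{x\}\), then \(\Sigma(x)\cdot\nabla\bar u(y)=\sigma(\tilde x)\cdot\nabla U(\tilde y)<\mu\).
* If \(y\) lies in another disk of the same colour, then \(\Sigma(x)\cdot\nabla\bar u(y)\le\vartheta_k\mu\).
* For all other \(y\notin E\), we have \(\Sigma(x)\cdot\nabla\bar u(y)=0\).
* If \(|\xi|\le1/(4C_0)\), then \(\Sigma(x)\cdot\xi\le1/4\le\vartheta_k\mu\).

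Thus \(K_0\) is contained in the union of the compact set \(\nabla\bar u(\overline D_k)\) and the closed half-space \(\{\Sigma(x)\cdot\xi\le\vartheta_k\mu\}\). So \(\nabla\bar u(x)\) is the only maximum point of \(\xi\mapsto\Sigma(x)\cdot\xi\) on \(K_0\), and therefore on \(K\). This proves (16).

*Step 4: unique continuation.* Let \(v\) be as in (ii). Suppose that \(v=\bar u\) on \(B(a,\theta t)\), for a disk \(B(a,t)\) as in Step 3. The field \(\Sigma\) is divergence free and has no flux through the outer circle, while \(v-\bar u\) vanishes on the inner circle. Hence
\[
\int_{\mathcal R}\Sigma\cdot(\nabla v-\nabla\bar u)\,dx=0.
\]
By (16), \(\nabla v=\nabla\bar u\) a.e. on \(\mathcal R\). Therefore \(v=\bar u\) on all of \(B(a,t)\).

Let \(O\) be the set of points of \(\mathbb R^2\setminus E\) near which \(v=\bar u\). It is open and non-empty. Suppose that it is not all of \(\mathbb R^2\setminus E\). By connectedness it has a boundary point \(x_0\notin E\), which lies in some \(B(a_k,\varepsilon_0r_k)\).

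Choose \(a\in O\) close to \(x_0\), and define \(t\) by \(\theta t=\operatorname{dist}(a,\mathbb R^2\setminus O)\le|a-x_0|\). If \(a\) is close enough to \(x_0\), then \(B(a,t)\subset B(a_k,\varepsilon_0r_k)\). The preceding argument gives \(B(a,t)\subset O\), which contradicts the definition of \(t\). So \(v=\bar u\) on the dense set \(\mathbb R^2\setminus E\), and hence everywhere.

*Step 5: higher dimensions.* For \(d>2\), regard \(\bar u\) as a function of \((x_1,x_2)\) only. Replace \(K\) by the set of matrices whose first two columns form an element of \(K\) and whose other columns have norm at most \(1\). The planar result, applied on almost every plane parallel to the \((x_1,x_2)\)-plane, gives (ii). ∎

Let \(h(\xi)=\operatorname{dist}(\xi,\partial K)^p\). Then \(h^{**}(\xi)=\operatorname{dist}(\xi,K)^p\), so the detachment set is the interior of \(K\), and \(h^{**}\) vanishes there. In particular (H) and (A) hold.

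For an affine datum \(Ax\), the integral of \(h\) has a minimum. If \(A\) is not interior to \(K\), this follows from Jensen's inequality. Otherwise the scalar construction of [3, 10] gives \(\psi\in W_0^{1,\infty}(\Omega)\) with \(A+e_1\otimes\nabla\psi\in\partial K\) a.e.

**Theorem 7.** *Let \(d\ge2\), \(n\ge n_0\), \(1<p<\infty\), and let \(h\) be as above. For each non-empty bounded open set \(\Omega\) there is a Lipschitz datum for which:*

*(i) problem (P) has no solution when \(L=h(\xi)\);*

*(ii) if \(p>d\), problem (P) has no solution when \(L=g(x,u)+h(\xi)\), for a suitable \(g\in C^\infty\) that is strictly concave in \(u\) and such that (H) and (A) hold.*

**Proof.** Translate \(\bar u\) so that \(\{\nabla\bar u=0\}\) meets \(\Omega\) in a set of positive measure, and take \(\hat u=\bar u\). If an admissible \(v\) has \(\nabla v\in K\) a.e., extend it by \(\bar u\) outside \(\Omega\). Theorem 6 then gives \(v=\bar u\). Since \(h(0)>0\), it follows that
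\[
\int_\Omega h(\nabla v)\,dx>0\quad\text{for every admissible }v.\tag{17}
\]
By Theorem 1 and the remark following it, there are admissible \(v_i\to\bar u\) in \(L^p\) with \(\int h(\nabla v_i)\to0\). This proves (i).

Let now \(p>d\). For each \(k\ge1\) there is \(\mu_k>0\) such that
\[
\int_\Omega h(\nabla v)\,dx\ge\mu_k\|v-\bar u\|_\infty\quad\text{for all admissible }v\text{ with }\|v-\bar u\|_\infty\ge1/k.\tag{18}
\]
Indeed, \(\|v-\bar u\|_\infty\le C+C(\int h(\nabla v))^{1/p}\). If (18) failed, there would thus be a sequence with \(\int h(\nabla v)\to0\) and \(\|v-\bar u\|_\infty\ge1/k\). A subsequence would converge uniformly, and weakly in \(W^{1,p}\), to an admissible map different from \(\bar u\). By convexity its gradient would lie in \(K\), which is impossible.

Let \(\Gamma\in C^\infty(\mathbb R)\) vanish on \((-\infty,0]\), with \(0<\Gamma'\le1\) and \(\Gamma''>0\) on \((0,\infty)\). Take smooth maps \(\bar u_k\) with \(|\bar u_k-\bar u|\le1/k\) on \(\mathbb R^d\), and put
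\[
\Gamma_k(x,u)=\Gamma\big(|u-\bar u_k(x)|-2/k\big).
\]
This function is smooth. It is convex and \(1\)-Lipschitz in \(u\), and \(0\le\Gamma_k\le(|u-\bar u(x)|-1/k)^+\). Its Hessian in \(u\) is positive definite when \(|u-\bar u(x)|>3/k\).

Choose \(0<c_k\le2^{-k-1}\min(1,\mu_k/|\Omega|)\) so small that the series \(g=-\sum c_k\Gamma_k\) converges locally uniformly with all derivatives. Then \(g\) is smooth, is Lipschitz in \(u\), and satisfies \(g(x,\bar u(x))=0\). The matrix \(g_{uu}\) is negative definite for \(u\ne\bar u(x)\). Hence \(g\) is strictly concave in \(u\), and \(g+h\) satisfies (H) and (A).

By (18) and (17), every admissible \(v\) satisfies
\[
\int_\Omega\big(g(x,v)+h(\nabla v)\big)\,dx\ge\frac12\int_\Omega h(\nabla v)\,dx>0.
\]
Along the sequence \(v_i\) the left side tends to \(0\). So the infimum is \(0\), and it is not attained. ∎

## REFERENCES

1. P. Celada, G. Cupini, and M. Guidorzi, A sharp attainment result for nonconvex variational problems, *Calc. Var. Partial Differential Equations* **20** (2004), 301–328.
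2. P. Celada and S. Perrotta, On the minimum problem for nonconvex, multiple integrals of product type, *Calc. Var. Partial Differential Equations* **12** (2001), 371–398.
3. A. Cellina, On minima of a functional of the gradient: necessary conditions; sufficient conditions, *Nonlinear Anal.* **20** (1993), 337–341; 343–347.
4. A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 97–106.
5. A. Cellina and S. Zagatti, An existence result in a problem of the vectorial case of the calculus of variations, *SIAM J. Control Optim.* **33** (1995), 960–970.
6. B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, 2008.
7. B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, 1999.
8. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.
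9. I. Fonseca, N. Fusco, and P. Marcellini, An existence result for a nonconvex variational problem via regularity, *ESAIM Control Optim. Calc. Var.* **7** (2002), 69–95.
10. G. Friesecke, A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems, *Proc. Roy. Soc. Edinburgh Sect. A* **124** (1994), 437–471.
11. N. Fusco, P. Marcellini, and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* **55** (1998), no. 2.
12. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
13. B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, *SIAM J. Control* **4** (1966), 716–731.
14. H. J. Kelley, A second variation test for singular extremals, *AIAA J.* **2** (1964), 1380–1382.
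15. B. Kirchheim, E. Spadaro, and L. Székelyhidi Jr., Equidimensional isometric maps, *Comment. Math. Helv.* **90** (2015), 761–798; arXiv:1408.6737.
16. C. Mariconda, A generalization of the Cellina–Colombo theorem for a class of non-convex variational problems, *J. Math. Anal. Appl.* **175** (1993), 514–522.
17. J.-P. Raymond, Existence of minimizers for vector problems without quasiconvexity conditions, *Nonlinear Anal.* **18** (1992), 815–828.
18. J.-P. Raymond, Existence and uniqueness results for minimization problems with nonconvex functionals, *J. Optim. Theory Appl.* **82** (1994), 571–592.
19. M. A. Sychev, Characterization of homogeneous scalar variational problems solvable for all boundary data, *Proc. Roy. Soc. Edinburgh Sect. A* **130** (2000), 611–631.
20. S. Zagatti, Minimization of functionals of the gradient by Baire's theorem, *SIAM J. Control Optim.* **38** (2000), 384–399.
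21. W. P. Ziemer, *Weakly Differentiable Functions*, Springer, 1989.
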